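# KERNEL-BASED MAXIMUM CORRENTROPY CRITERION IN POLYNOMIAL TIME AT EVERY FIXED SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the maximum correntropy criterion (MCC) can learn with a reproducing kernel Hilbert space (RKHS) when the scaling parameter $\sigma$ is fixed and the running time is polynomial. The noise may be skewed, multimodal and without moments. We ask only that $|Y|\le B$ with conditional probability at least one half. For every $\sigma$, we give a polynomial-time iteration that competes at the rate $m^{-1/2}$ with every function of the RKHS bounded by $B$. For targets outside the RKHS it converges at a polynomial rate whose exponent has order $\sigma^2/B^2$ as $\sigma\to0$. No polynomial-time method has an exponent of larger order, under the noisy XOR hypothesis. For statistical query algorithms this lower bound is unconditional. In contrast, the exponent guaranteed by the global maximizer does not depend on $\sigma$. The main tool is a polynomial majorant for the correntropy regret whose degree is independent of the required accuracy.

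## 1. Introduction

Correntropy measures the agreement of two random variables through a Gaussian window. Its maximization is a standard approach to regression with outliers or impulsive noise. Let $\rho$ be the distribution of $(X,Y)\in\mathcal X\times\mathbb R$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. With $G_\sigma(u)=\exp\{-u^2/(2\sigma^2)\}$, the correntropy of $f:\mathcal X\to\mathbb R$ and its empirical version are
$$V(f)=\mathbb E\,G_\sigma(f(X)-Y),\qquad \hat V(f)=\frac1m\sum_{i=1}^mG_\sigma(f(x_i)-y_i).$$

The statistical theory of MCC [10, 11, 12] concerns a global maximizer of $\hat V$. Since $\hat V$ is not concave, that theory does not supply an algorithm. Hu [15] obtained nearly optimal rates for a computable estimator, the projected last iterate of kernel gradient descent, under conditions on the approximation error and the covering numbers. There, as in [14, 17], $\sigma$ must grow like a power of $m$, so the loss approaches the least squares loss. Robustness calls for a small $\sigma$, and [15] describes this parameter as a compromise between robustness and speed of convergence.

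This leaves two questions. Can any efficient method match the global maximizer at a fixed small $\sigma$? Is the compromise real, or does it come from the analysis of one algorithm?

We answer both. Let $\beta\in(0,1)$ and $\zeta\in(0,2)$ be the approximation and capacity exponents, defined below. Under the noisy XOR hypothesis, for $\sigma\le B/4$ the best rate $m^{-a}$ attainable in polynomial time has
$$a\asymp\Big(1+\omega\,\frac{B^2}{\sigma^2}\Big)^{-1},\qquad \omega:=\frac{\min\{1-\beta,\ \zeta/2\}}{\beta},\tag{1.1}$$
with absolute implied constants. The global maximizer has exponent at least $\beta/(1+\beta)$ for every $\sigma$. So the compromise is real, and its origin is computational. The quantity $B^2/\sigma^2$ appears because it is the order of the largest number of modes of a Gaussian mixture with centers in $[-B,B]$.

Section 2 gives the algorithm and the results. Section 3 compares them with earlier work. The proofs are in Section 4 and the Appendix.

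## 2. Preliminaries and main results

Let $K$ be a Mercer kernel on $\mathcal X$ with $K(x,x)\le1$, and let $(\mathcal H_K,\|\cdot\|_K)$ be its RKHS. We write $\|\cdot\|_\rho$ and $\|\cdot\|_\infty$ for the norms of $L^2_{\rho_X}$ and $L^\infty_{\rho_X}$. The pointwise powers $K^j$, with $K^0=1$, are again kernels, and by [1]
$$\|gg'\|_{K^{i+j}}\le\|g\|_{K^i}\|g'\|_{K^j}.\tag{2.1}$$
Our only standing condition on the noise is
$$\operatorname{Prob}\{|Y|\le B\mid X\}\ge\tfrac12\quad\text{almost surely}.\tag{2.2}$$
We take $0<\sigma\le B$, which can be arranged by enlarging $B$. Put
$$V_x(u)=\mathbb E[G_\sigma(u-Y)\mid X=x],\qquad V_*=\mathbb E\max_{|u|\le B}V_X(u).$$
A *target function* is a measurable $f_\sigma:\mathcal X\to[-B,B]$ with $V(f_\sigma)=V_*$. It need not be unique. The error of $f$ is $V_*-V(f)$. Suppose that for some $\gamma>0$ and almost every $x$,
$$V_x(f_\sigma(x))-V_x(u)\ge\gamma\,(u-f_\sigma(x))^2,\qquad |u|\le B.\tag{2.3}$$
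Then the error of any $f$ with values in $[-B,B]$ is at least $\gamma\|f-f_\sigma\|_\rho^2$. Our upper bounds do not assume (2.3), but under it they also bound the mean squared error.

An estimator, possibly randomized, is *efficient* if its value at a point can be computed in time polynomial in $m$ and in the length of the inputs. Kernels are assumed to be efficiently computable.

To describe the algorithm, set
$$k=\lceil900B^2/\sigma^2\rceil,\qquad\Lambda=3(5/2)^k,\qquad h=B/\lceil mB/\sigma\rceil,$$
$$U=h\mathbb Z\cap[-B,B],\qquad\mathcal Y=h\mathbb Z\cap[-B-m\sigma,\,B+m\sigma].$$
Let $\bar y$ be a point of $\mathcal Y$ nearest to $y$. Given $\theta\in\mathbb R^{k+1}$, consider the following linear system. Its unknowns are a probability vector $\nu$ on $U$ and a map $c=(c_0,\dots,c_k):\mathcal Y\to[-\Lambda,\Lambda]^{k+1}$.
$$G_\sigma(u-y)-\sum_{u'\in U}\nu(u')G_\sigma(u'-y)\le\sum_{j=0}^kc_j(y)\Big(\frac uB\Big)^j+\frac2m,\qquad u\in U,\ y\in\mathcal Y,\tag{2.4}$$
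$$\theta\cdot\big(c(y)+c(y')\big)\le1,\qquad y\in U,\ y'\in\mathcal Y.\tag{2.5}$$
Lemma 2 shows that a solution always exists and can be found in time polynomial in $m$ and $B/\sigma$. Denote it by $(\nu^\theta,c^\theta)$.

**Definition 1.** The iterates $F_t=(F_{t,0},\dots,F_{t,k})\in\bigoplus_{j=0}^k\mathcal H_{K^j}$ are given by $F_1=0$ and
$$F_{t+1,j}=F_{t,j}+c_j^{F_t(x_t)}(\bar y_t)\,K^j(x_t,\cdot),\qquad 1\le t\le m.\tag{2.6}$$
Draw $t$ uniformly from $\{1,\dots,m\}$ and $\vartheta$ uniformly from $(0,1)$. The estimator $f_{\mathbf z}(x)$ is the $\vartheta$-quantile of $\nu^{F_t(x)}$.

There is no step size, stopping time or penalty to tune. Our first theorem requires nothing of $\rho$ beyond (2.2).

**Theorem 1.** *For every $g\in\mathcal H_K$ with $\|g\|_\infty\le B$,*
$$\mathbb E\,V(f_{\mathbf z})\ \ge\ V(g)-\frac{\big(3\max\{1,\|g\|_K/B\}\big)^k}{\sqrt m}.$$

Thus, at each fixed scale, the best such function of norm at most $R$ is matched to accuracy $\varepsilon$ in time polynomial in both $R$ and $1/\varepsilon$. To obtain rates we use two conditions modeled on those of [15].

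**Assumption 1.** For some $\beta\in(0,1]$ and $c_\beta>0$,
$$\inf\big\{V_*-V(g)+\lambda\|g\|_K^2:\ g\in\mathcal H_K,\ \|g\|_\infty\le B\big\}\le c_\beta\lambda^\beta,\qquad\lambda>0.$$

If $f_\sigma(x)$ maximizes $V_x$ over $\mathbb R$, then $V_*-V(g)\le\|g-f_\sigma\|_\rho^2/(2\sigma^2)$. In that case Assumption 1 follows from the usual $L^2$ condition whenever the approximants can be taken bounded by $B$, as they can when they are local averages of $f_\sigma$.

**Assumption 2.** Let $\mathcal B_1$ be the unit ball of $\mathcal H_K$ and $d_{2,\mathbf z}$ the empirical $L^2$ metric. For some $\zeta\in(0,2)$ and $c_\zeta>0$, and for every sample size, the covering numbers satisfy
$$\mathbb E\log\mathcal N(\mathcal B_1,\varepsilon,d_{2,\mathbf z})\le c_\zeta\varepsilon^{-\zeta},\qquad\varepsilon>0.$$

Below, $C$ and the constants in $O(\cdot)$ depend only on $\sigma,B,\beta,\zeta,c_\beta,c_\zeta$.

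**Theorem 2.** *Under Assumption 1,*
$$\mathbb E[V_*-V(f_{\mathbf z})]\le C\,m^{-\frac{\beta}{2\beta+k(1-\beta)}}.$$
*If Assumption 2 also holds, running (2.6) with an efficiently computed data-dependent kernel gives*
$$\mathbb E[V_*-V(f_{\mathbf z})]\le C\,m^{-\frac{\beta}{2\beta+k\min\{1-\beta,\zeta\}}}.$$

A polynomial rate survives when the approximation condition is imposed on $f_\sigma$ in exactly the form used in [15], with no bound on the approximants.

**Theorem 3.** *Suppose that, for some $\beta\in(0,1]$, a target function satisfies*
$$\inf_{g\in\mathcal H_K}\big\{\|g-f_\sigma\|_\rho^2+\lambda\|g\|_K^2\big\}\le c_\beta\lambda^\beta,\qquad\lambda>0.\tag{2.7}$$
*Then $\mathbb E[V_*-V(f_{\mathbf z})]\le C\,m^{-\beta^k/2}$.*

We turn to lower bounds. For $v\in\{\pm1\}^n$ and $T\subset\{1,\dots,n\}$, let $\chi_T(v)=\prod_{i\in T}v_i$. A *noisy $q$-XOR equation* is a pair $(T,\xi)$. Here $T$ is a uniform $q$-subset, and $\xi$ equals $\chi_T(v)$ with probability $3/4$ and $-\chi_T(v)$ otherwise. We use a standard average-case hardness hypothesis; see [2, 5, 9] for versions of it and for the supporting evidence.

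**Noisy XOR hypothesis.** Fix an odd $q\ge3$ and $\epsilon>0$, and let $v$ be uniform. No circuits of size polynomial in $n$ distinguish, with error probability tending to zero, $\lfloor n^{q/2-\epsilon}\rfloor$ independent noisy $q$-XOR equations from as many pairs in which $\xi$ is an independent fair sign.

A *statistical query (SQ) estimator* with sample size $m$ accesses $\rho$ only through polynomially many, in $m$, adaptively chosen functions $\varphi:\mathcal X\times\mathbb R\to[0,1]$. For each of them it receives $\mathbb E\varphi$ up to an arbitrary error of size at most $\sqrt{\operatorname{Var}\varphi/m}$. Its computation is unrestricted.

**Theorem 4.** *There is a Mercer kernel on a compact space with the following property. Let $0<\beta<1$, $0<\zeta<2$, $c_\beta,c_\zeta>0$ and $\sigma\le B/4$. Let $q$ be the largest odd integer with $4(q+1)\le B^2/\sigma^2$. Then there is a family of distributions, all satisfying $|Y|\le B$, Assumptions 1 and 2, (2.7), and (2.3) with $\gamma=\gamma(\sigma,B)>0$, on which:*

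*(a) under the noisy XOR hypothesis, no efficient estimator has worst-case expected error $O(m^{-a})$ with $a>(1+q\omega/2)^{-1}$;*

*(b) unconditionally, no SQ estimator has worst-case expected error $O(m^{-a})$ with $a>(1+q\omega)^{-1}$.*

*Both statements hold for $V_*-V(\cdot)$ and for $\|\cdot-f_\sigma\|_\rho^2$.*

Let $a^*$ be the supremum of the exponents $a$ such that, for every kernel, some efficient estimator has expected error $O(m^{-a})$ uniformly under (2.2) and Assumptions 1 and 2. We have $k\le901B^2/\sigma^2$ and $8q\ge4(q+3)>B^2/\sigma^2$. Hence Theorems 2 and 4 give (1.1) in the following form.

**Corollary 1.** *For $0<\beta<1$ and $\sigma\le B/4$,*
$$\frac1{2+1802\,\omega B^2/\sigma^2}\ \le\ a^*\ \le\ \frac1{1+\omega B^2/(16\sigma^2)}.$$
*Only the second inequality uses the noisy XOR hypothesis.*

That $a^*$ is positive at all depends both on (2.2) and on the choice of window.

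**Proposition 1.** *Let $0<\beta<1$ and assume the noisy XOR hypothesis. Then $a^*=0$ in each of the following cases.*

*(a) Condition (2.2) is dropped.*

*(b) $\sigma<B$, and $G_\sigma$ is replaced by an even continuous $W$ with $0\le W\le W(0)=1$ that vanishes outside $[-\sigma,\sigma]$. Tukey's biweight is an example.*

## 3. Discussions and comparison with related work

Under Assumption 1, the global maximizer of $\hat V$ over a suitable ball of $\mathcal H_K$ has expected error $O(m^{-\beta/(1+\beta)})$ at every fixed $\sigma$ (see the Appendix). This is the first rate of Theorem 2 with $k$ replaced by $1$. For $\beta=1$ the two exponents agree at every scale. For each $\beta<1$, Corollary 1 shows that the efficient exponent tends to zero with $\sigma$. Guarantees for the global maximizer, of the kind studied in [10, 11, 12], therefore cannot in general be transferred to an algorithm.

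The gradient descent analyses in [14, 15, 17] estimate the conditional mean from bounded outputs with $\sigma\to\infty$. Our target is that of MCC at a fixed scale, so we do not improve their rates for the mean. For a fixed nonconvex loss, Mei, Bai and Montanari [18] prove convergence of gradient descent in finite dimension. They assume symmetric noise and a sign condition that excludes competing modes. Our results allow competing modes, and Theorem 1 allows an arbitrarily misspecified model.

Powers of a kernel were used to learn with a nonconvex loss by Shalev-Shwartz, Shamir and Sridharan [21]. Their method rests on uniform polynomial approximation. The degree then grows with the accuracy, and so does the power of the norm in the resulting bound. This yields no polynomial rate for $\beta<1$, where the norm grows polynomially with the accuracy. The algorithm of [23] for general Lipschitz losses takes time exponential in $1/\varepsilon^2$. To our knowledge, Theorem 1 is the first guarantee for the correntropy loss that is polynomial in both the norm and the accuracy without a shape condition on the noise.

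The update (2.6) is an instance of Blackwell approachability [3], in the kernel form familiar from Vovk's defensive forecasting [22]. Dwork et al. [7] and Gopalan et al. [13] derive loss guarantees from forecasts that pass tests built from the loss. The new ingredient here is Lemma 1, by which polynomial tests of a *fixed* degree suffice at all accuracies. The approximation error at a prediction $u$ need not be small. It only has to be smaller than the amount by which $u$ is suboptimal.

Several other tools have precedents. Jensen's formula was used to count modes of Gaussian mixtures in [8, 20], and Kashyap and Krishnapur [16] showed that quadratically many modes can occur. We need exact control of their positions and heights. We obtain it by perturbing Gauss–Hermite quadrature, a device familiar from moment-matching lower bounds [6]. Reductions from random XOR to improper learning appear in [5], and our SQ argument follows [9]. The change of kernel in Theorem 2 uses ridge leverage scores, as in [4].

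We close with the limitations. The estimator is not an element of $\mathcal H_K$, and its constants are far from practical. Corollary 1 fixes the exponent only up to an absolute factor. The lower bound concerns the worst kernel allowed by the assumptions, and particular kernels can be easier. Under (2.7) alone, Theorems 3 and 4 show that the best exponent is positive and tends to zero with $\sigma$, but they do not determine its order.

## 4. Error estimations and proofs

Dividing all outputs by $\sigma$ changes only constants. We therefore take $\sigma=1$ and write $G=G_1$ and $b=B\ge1$.

### 4.1. A polynomial majorant of bounded degree

**Lemma 1.** *Let $p$ be a finitely supported probability measure with $p([-b,b])\ge1/2$. There are $u_*\in[-b,b]$ and $c:\mathbb R\to[-\Lambda,\Lambda]^{k+1}$ such that $\int c\,dp=0$ and*
$$G(u-y)-G(u_*-y)\le\sum_{j=0}^kc_j(y)(u/b)^j,\qquad|u|\le b,\ y\in\mathbb R.$$

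*Proof.* Let $V_p(w)=\int G(w-y)\,dp(y)$ for $w\in\mathbb C$. Let $u_*$ maximize $V_p$ on $[-b,b]$, and put
$$H(w)=V_p(u_*)-V_p(w),\qquad \phi_y(w)=G(w-y)-V_p(w).$$
Both functions are entire, with modulus at most $2e^{(\operatorname{Im}w)^2/2}$. Moreover $0\le H\le1$ on $[-b,b]$. We shall approximate $\phi_y$ by a polynomial with pointwise error at most $H$.

*Step 1: $H$ is not small everywhere.* Let $I=\int_{-b}^bV_p$. For $|y|\le b$ we have $\int_{-b}^bG(u-y)\,du\ge\int_0^2G>1.196$, so $I\ge0.598$. The integral of $V_p$ outside $[-b,b]$ is $\sqrt{2\pi}-I\le3.2I$. Hence some real $w_0$ with $b\le|w_0|\le5b$ has $V_p(w_0)\le0.4I/b$. Since $V_p(u_*)\ge0.5I/b$,
$$H(w_0)\ge\frac1{17b}.$$

*Step 2: $H$ is controlled by few zeros.* Let $w_1,\dots,w_N$ be the zeros of $H$ in $D=\{|w-w_0|<12b\}$, with multiplicity. Jensen's formula on the concentric circle of radius $36b$ gives
$$N\log3\le648b^2+\log(34b),$$
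so $N\le594b^2$. Consider the Blaschke product
$$\Theta(w)=\prod_{i=1}^N\frac{12b\,(w-w_i)}{144b^2-\overline{(w_i-w_0)}\,(w-w_0)}.$$
The quotient $H/\Theta$ is holomorphic and has no zeros in $D$. By the maximum principle its modulus is at most $A=2e^{72b^2}$ there. At $w_0$ its modulus is at least $1/(17b)$.

Every $u\in[-b,b]$ lies within $6b$ of $w_0$. Harnack's inequality for the nonnegative harmonic function $\log(A/|H/\Theta|)$ thus gives $|H/\Theta|(u)\ge A^{-2}(17b)^{-3}$. Each factor of $\Theta(u)$ has modulus at least $|u-w_i|/(18b)$. Therefore
$$\prod_{i=1}^N\frac{|u-w_i|}{18b}\le A^2(17b)^3H(u),\qquad|u|\le b.\tag{4.1}$$

*Step 3: interpolation.* Let $l=\lceil300b^2\rceil$ and $\Pi(w)=(w-u_*)^l\prod_{i=1}^N(w-w_i)$. Let $P_y$ be the Hermite interpolant of $\phi_y$ at the zeros of $\Pi$. Its degree is at most $N+l-1\le k$. It is real, because the nodes are symmetric under conjugation. Hermite's formula reads
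$$\phi_y(u)-P_y(u)=\frac1{2\pi i}\oint_{|w-w_0|=36b}\frac{\Pi(u)}{\Pi(w)}\,\frac{\phi_y(w)}{w-u}\,dw.$$
On this circle $|w-w_i|\ge24b$, and both $|w-u|$ and $|w-u_*|$ are at least $30b$. Also $|u-u_*|\le2b$. By (4.1), for $|u|\le b$,
$$|\phi_y(u)-P_y(u)|\le\tfrac65\cdot2e^{648b^2}\,15^{-l}A^2(17b)^3H(u)\le e^{803b^2}15^{-l}H(u)\le H(u).$$

*Step 4: conclusion.* Put $Q_y=P_y-\phi_y(u_*)$. Then
$$G(u-y)-G(u_*-y)=\phi_y(u)-H(u)-\phi_y(u_*)\le Q_y(u).$$
The map $\phi_y\mapsto Q_y$ is linear and $\int\phi_y\,dp(y)=0$. Hence $\int Q_y\,dp(y)=0$.

Write $Q_y(u)=\sum_jc_j(y)(u/b)^j$. We have $|Q_y|\le3$ on $[-b,b]$. Bernstein's bound on the growth of a polynomial off an interval gives $|Q_y(w)|\le3(1+\sqrt2)^k$ for $|w|=b$. Cauchy's estimate then yields $|c_j(y)|\le\Lambda$. $\square$

**Lemma 2.** *The system (2.4)–(2.5) is feasible for every $\theta$. For the values of $\theta$ arising in Definition 1, a solution can be found in time polynomial in $m$ and $b$.*

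*Proof.* Let $\mathcal C$ be the compact convex set of pairs $(\nu,c)$ satisfying (2.4) with $1/m$ in place of $2/m$. Let $\mathcal P$ be the set of probability vectors $p$ on $\mathcal Y$ with $p(U)\ge1/2$.

For $p\in\mathcal P$, take $c$ from Lemma 1, and let $\nu$ be the point mass at a point of $U$ nearest to $u_*$. Since $G$ is $1$-Lipschitz and $h\le1/m$, this pair lies in $\mathcal C$. It satisfies $\sum_yp(y)\,\theta\cdot c(y)=0$.

By the minimax theorem, a single pair in $\mathcal C$ has $\sum_yp(y)\,\theta\cdot c(y)\le0$ for all $p\in\mathcal P$. Taking $p=(\delta_y+\delta_{y'})/2$ gives (2.5) with $0$ in place of $1$.

Both groups of inequalities thus hold with room to spare. In Definition 1 we have $|\theta_j|\le m\Lambda$. Round the coefficients to $O(k+\log m)$ bits and use half of the spare room. The result is a feasible rational linear program of polynomial size, and its solutions satisfy (2.4)–(2.5). $\square$

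### 4.2. Bounding the iterates

As in [15], an estimate for the norm of the iterates drives the analysis.

**Lemma 3.** *$\mathbb E\|F_{m+1}\|^2\le(k+2)\Lambda^2m$, where $\|F\|^2=\sum_j\|F_j\|_{K^j}^2$.*

*Proof.* Put $\theta=F_t(x_t)$. By the reproducing property,
$$\|F_{t+1}\|^2\le\|F_t\|^2+2\,\theta\cdot c^\theta(\bar y_t)+(k+1)\Lambda^2.$$
Condition on $x_t$ and on the earlier samples. By (2.2), the law of $\bar y_t$ has the form $(p_1+p_2)/2$ for probability vectors $p_1$ on $U$ and $p_2$ on $\mathcal Y$. By (2.5), the middle term has conditional mean at most $1$. Summing over $t$ completes the proof. $\square$

**Lemma 4.** *For every measurable $f:\mathcal X\to[-b,b]$ and all $g_j\in\mathcal H_{K^j}$, $0\le j\le k$,*
$$V(f)-\mathbb EV(f_{\mathbf z})\le\Lambda\sum_{j=0}^k\big\|(f/b)^j-g_j\big\|_\rho+\Lambda\Big(\frac{k+2}m\sum_{j=0}^k\|g_j\|_{K^j}^2\Big)^{1/2}+\frac{5+k^2\Lambda}m.$$

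*Proof.* For $|u|\le b$ and $y\in\mathbb R$ we have $|G(u-y)-G(u-\bar y)|\le1/m$. Indeed, either $|y-\bar y|\le h$, or both values lie in $[0,e^{-(m-1/m)^2/2}]\subset[0,1/m]$.

Let $(\nu_t,c_t)$ be the solution used at step $t$. Apply (2.4) with $y=\bar y_t$ and with $u\in U$ nearest to $f(x_t)$. Since $|(u/b)^j-(f(x_t)/b)^j|\le j/m$,
$$G(f(x_t)-y_t)-\sum_{u'}\nu_t(u')G(u'-y_t)\le\sum_jc_{t,j}(\bar y_t)\Big(\frac{f(x_t)}b\Big)^j+\frac{5+k^2\Lambda}m.$$
Average over $t$ and take expectations. As $F_t$ is independent of $(x_t,y_t)$, the left side becomes $V(f)-\mathbb EV(f_{\mathbf z})$.

On the right, replacing $(f/b)^j$ by $g_j$ costs at most the first term of the asserted bound. What remains is
$$\frac1m\,\mathbb E\sum_{t,j}c_{t,j}(\bar y_t)g_j(x_t)=\frac1m\,\mathbb E\sum_j\langle g_j,F_{m+1,j}\rangle_{K^j}.$$
The Cauchy–Schwarz inequality and Lemma 3 bound this by the second term. $\square$

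**Proof of Theorem 1.** Apply Lemma 4 with $f=g$, modified on a null set, and $g_j=(g/b)^j$. By (2.1), $\|g_j\|_{K^j}\le(\|g\|_K/b)^j$. It remains to note that $(k^2+k+2)\Lambda+5\le3^k$ for $k\ge900$. $\square$

Continuity of $K$ was not used. Theorem 1 holds for every measurable positive semi-definite kernel with $K(x,x)\le1$.

### 4.3. Deriving the convergence rates

**Proof of Theorem 2.** For $0<\lambda\le1$, Assumption 1 provides $g$ with
$$\|g\|_\infty\le b,\qquad V_*-V(g)\le2c_\beta\lambda^\beta,\qquad\|g\|_K^2\le2c_\beta\lambda^{\beta-1}.\tag{4.2}$$
By Theorem 1 the expected error is $O(\lambda^\beta+\lambda^{-k(1-\beta)/2}m^{-1/2})$. The choice $\lambda=m^{-1/(2\beta+k(1-\beta))}$ gives the first claim.

For the second claim we may assume $\zeta<1-\beta$. Set
$$\lambda=m^{-1/(2\beta+k\zeta)},\qquad\tau=\lambda^{1-\beta},\qquad N=\lceil\lambda^{-\beta-\zeta}\rceil,\qquad J=\lceil\log_2m\rceil.$$
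For large $m$ we have $JN\le m/2$. Reserve $J$ disjoint blocks of $N$ inputs.

In each block, start from the operator $A=\tau I$ on $\mathcal H_K$ and scan the inputs in order. Whenever the current input lies in
$$E_A=\{x:\langle K_x,A^{-1}K_x\rangle_K>1\},\qquad K_x:=K(x,\cdot),$$
add $K_x\otimes K_x$ to $A$. Let $\ell$ be the number of additions. The set $E_A$ only shrinks during the scan, so the final operator satisfies
$$N\,\mathbb E\rho_X(E_A)\le\mathbb E\ell.$$

Each addition at least doubles $\det(A/\tau)$. Thus $\ell\log2\le\sum_i\log(1+Na_i^2/\tau)$, where the $a_i^2$ are the eigenvalues of the Gram matrix of the block divided by $N$. Lemma 6 in the Appendix gives
$$\mathbb E\ell\le L:=C\lambda^{-\zeta(1+\zeta)/2}.$$

Keep the block with the smallest $\ell$. By Markov's inequality and independence, $\operatorname{Prob}\{\ell>2L\}\le2^{-J}\le1/m$. Since $\zeta<1$, we also have
$$\mathbb E\rho_X(E_A)\le JL/N=O(\lambda^\beta),\qquad L=O(\lambda^{-\zeta}).$$

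Now run (2.6) on the unreserved samples with the kernel
$$K'(x,x')=\langle K_x,A^{-1}K_{x'}\rangle_K\,\mathbf 1_{x\notin E_A}\mathbf 1_{x'\notin E_A}.$$
It satisfies $K'(x,x)\le1$. It is computed from $K$ by inverting an $\ell\times\ell$ matrix whose condition number is polynomial in $m$.

For $g$ as in (4.2), the function $g'=g\mathbf 1_{E_A^c}$ has $V(g')\ge V(g)-\rho_X(E_A)$ and
$$\|g'\|_{K'}^2\le\langle g,Ag\rangle_K\le\tau\|g\|_K^2+\ell b^2.$$
The last quantity is $O(\lambda^{-\zeta})$ when $\ell\le2L$. Applying Theorem 1 conditionally on the reserved inputs, the expected error is
$$O\big(\lambda^\beta+m^{-1}+\lambda^{-k\zeta/2}m^{-1/2}\big)=O(\lambda^\beta).\qquad\square$$

**Proof of Theorem 3.** Let $f=f_\sigma/b$. By (2.7), for each $\varepsilon\in(0,1]$ there is $f_\varepsilon\in\mathcal H_K$ with $\|f-f_\varepsilon\|_\rho\le\varepsilon$ and $\|f_\varepsilon\|_K\le C\varepsilon^{1-1/\beta}$.

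We claim that for all $j\ge0$ and $\varepsilon\in(0,1]$ there is $g_j$ with
$$\|f^j-g_j\|_\rho\le\varepsilon,\qquad\|g_j\|_{K^j}\le C_j\varepsilon^{1-\beta^{-j}},$$
where $C_j\ge1$ does not depend on $\varepsilon$. For $j=0$ take $g_0=1$.

For the inductive step, let $g'$ approximate $f^{j-1}$ to accuracy $\varepsilon/2$. Its norm, and hence its supremum, is at most $P=C_{j-1}(\varepsilon/2)^{1-\beta^{1-j}}$. Put $\varepsilon'=\varepsilon/(2P)$ and $g_j=g'f_{\varepsilon'}$. The identity
$$f^j-g_j=f\,(f^{j-1}-g')+g'\,(f-f_{\varepsilon'})$$
gives the first bound. By (2.1), $\|g_j\|_{K^j}\le CP(\varepsilon')^{1-1/\beta}$, which gives the second.

Lemma 4 now bounds the expected error by $O(\varepsilon+\varepsilon^{1-\beta^{-k}}m^{-1/2})$. Take $\varepsilon=m^{-\beta^k/2}$. $\square$

### 4.4. Gaussian mixtures with prescribed modes

The next lemma constructs a segment of noise laws along which the highest mode visits equally spaced points in any prescribed order.

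**Lemma 5.** *Let $r\ge1$ be an integer with $4r\le b^2$, and let $\theta_0,\dots,\theta_r\in(-1,1)$ be distinct. For every sufficiently small $\delta>0$ there are $\gamma>0$ and finitely supported probability measures $p_+,p_-$ on $[-b,b]$ with the following property. Put*
$$u_j=\delta(r-2j),\qquad V_j=\tfrac{1+\theta_j}2\,G*p_++\tfrac{1-\theta_j}2\,G*p_-.$$
*Then $V_j(u_j)-V_j(u)\ge\gamma(u-u_j)^2$ for all $|u|\le b$ and $0\le j\le r$.*

*Proof.* Let $d=r+1$. For $\pi=(\alpha_i,y_i)_{i=1}^d\in\mathbb R^{2d}$, put $V_\pi(u)=\sum_i\alpha_iG(u-y_i)$.

*Step 1: one very flat mode.* Let $y_i$ and $w_i>0$ be the nodes and weights of $d$-point Gauss quadrature for a standard normal variable $Z$. The nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt r$. Hence $|y_i|<2\sqrt r\le b$.

Let $\pi_0$ have these nodes and $\alpha_i=w_ie^{y_i^2/2}$. With $\varphi(y)=e^{uy}$, the quadrature error formula gives
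$$e^{u^2/2}\big(1-V_{\pi_0}(u)\big)=\mathbb E\varphi(Z)-\sum_iw_i\varphi(y_i)=\mathbb E\Big[\varphi[y_1,y_1,\dots,y_d,y_d,Z]\prod_i(Z-y_i)^2\Big].$$
The divided difference equals $u^{2d}e^{uy'}/(2d)!$ at some intermediate point $y'$. So $1-V_{\pi_0}(u)=u^{2d}\psi_0(u)$, where $\psi_0$ is continuous and strictly positive on $\mathbb R$.

*Step 2: splitting it into $d$ equal modes.* Let $\Psi(\delta,\pi)\in\mathbb R^{2d}$ be the vector of Newton divided differences of $V_\pi-1$ along $u_0,u_0,\dots,u_r,u_r$. This map is smooth. At $\delta=0$ it lists the Taylor coefficients at $0$ of order below $2d$, so $\Psi(0,\pi_0)=0$.

The Jacobian $\partial_\pi\Psi(0,\pi_0)$ is invertible. Otherwise a nonzero function $\sum_i(A_i+A_i'u)e^{uy_i}$ would vanish to order $2d$ at $0$. This is impossible, because such a function solves a linear differential equation of order $2d$ with constant coefficients.

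The implicit function theorem gives $\pi_\delta\to\pi_0$ with $\Psi(\delta,\pi_\delta)=0$. Therefore
$$1-V_{\pi_\delta}(u)=\psi_\delta(u)\prod_{j=0}^r(u-u_j)^2,\qquad\psi_\delta(u)=-V_{\pi_\delta}[u_0,u_0,\dots,u_r,u_r,u].$$
As $\delta\to0$, $\psi_\delta\to\psi_0$ uniformly on $[-b,b]$.

Fix $\delta>0$ so small that $\delta r<b$, $\psi_\delta>0$ on $[-b,b]$, the Jacobian is invertible, and $\pi_\delta$ has positive weights and nodes in $(-b,b)$. The maximizers of $V_{\pi_\delta}$ on $[-b,b]$ are then exactly $u_0,\dots,u_r$, and the second derivative is negative at each.

*Step 3: selecting a mode.* For this $\delta$, the map $\pi\mapsto(V_\pi(u_j),V_\pi'(u_j))_j$ differs from $\Psi(\delta,\cdot)$ by an invertible affine map. It is thus a local diffeomorphism at $\pi_\delta$.

Let $e_j=(e_j^+,e_j^-)$ be the unit vector in the direction $(1+\theta_j,1-\theta_j)$. These vectors are distinct. For small $\eta>0$, choose $\pi_\pm$ near $\pi_\delta$ with
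$$V_{\pi_\pm}(u_j)=1+\eta e_j^\pm,\qquad V_{\pi_\pm}'(u_j)=0,\qquad0\le j\le r.$$
Let $Z_\pm$ be the total weight of $\pi_\pm$, and let $p_\pm$ be the corresponding normalized measures.

As $\eta\to0$, the numbers $Z_\pm$ have a common limit, and $V_j$ tends in $C^2[-b,b]$ to a positive multiple of $V_{\pi_\delta}$. Also $V_j'(u_l)=0$ for all $l$. Hence, for small $\eta$, every maximizer of $V_j$ on $[-b,b]$ is one of the $u_l$, and $V_j''(u_l)<0$. Finally,
$$V_j(u_j)-V_j(u_l)=\eta\,\Big(\frac{1+\theta_j}{2Z_+},\frac{1-\theta_j}{2Z_-}\Big)\cdot(e_j-e_l).$$
The first vector tends to a positive multiple of $e_j$, so this difference is positive for $l\ne j$ and small $\eta$. Thus $u_j$ is the unique maximizer and is nondegenerate. Compactness gives $\gamma$. $\square$

### 4.5. Lower bounds

**Proof of Theorem 4.**

*The kernel.* Let $E_n\cong\mathbb R^n$, $n\ge3$, be mutually orthogonal coordinate subspaces of $\ell^2$. Put
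$$\mathcal X=\bigcup_{n\ge3}\{x\in E_n:\|x\|^2\le1/\log n\},\qquad K(x,x')=\langle x,x'\rangle.$$
The set $\mathcal X$ is compact and $K(x,x)\le1$.

*The distributions.* Let $r=q+1$ and $s_j=(-1)^j(r-2j)/r$ for $0\le j\le r$. Since $r$ is even, $s_{r-j}=-s_j$, and it follows that the $s_j$ are distinct. Apply Lemma 5 with $\theta_j=s_j/2$. Set
$$\lambda_n=(n\log n)^{-1/(\beta\omega)},\qquad\kappa^2=n\lambda_n^{1-\beta},\qquad\mu=\lambda_n^\beta/\log n=n^{-1/\omega+o(1)}.$$
By the definition of $\omega$, both $\kappa^2$ and $n\lambda_n^{\zeta/2}$ are at most $1/\log n$.

For an $r$-subset $S$ of $\{1,\dots,n\}$, let $x_S=\kappa\mathbf 1_S/\sqrt r\in\mathcal X$. For $v\in\{\pm1\}^n$, let
$$s_v(S)=\frac1r\sum_{i\in S}\chi_{S\setminus\{i\}}(v)=\frac{\chi_S(v)}r\sum_{i\in S}v_i.$$
Define $\rho_v$ as follows. With probability $1-\mu$, set $(X,Y)=(0,0)$. Otherwise draw $S$ uniformly, draw a sign $\xi$ with mean $s_v(S)/2$, set $X=x_S$, and draw $Y$ from $p_\xi$.

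If $v$ has $j$ negative entries on $S$, then $s_v(S)=s_j$. By Lemma 5, the target at $x_S$ is $u_j=\delta\sum_{i\in S}v_i$. The target function is therefore linear:
$$f_v(x)=\frac{\delta\sqrt r}\kappa\langle v,x\rangle,\qquad\|f_v\|_\infty\le b,\qquad\|f_v\|_K^2\le\frac{b^2n}{\kappa^2}=b^2\lambda_n^{\beta-1}.$$
Condition (2.3) holds after decreasing $\gamma$ to cover the point $x=0$. We also record that, for every $v$ and $n>r$,
$$\mathbb E_S\Big(\sum_{i\in S}v_i\Big)^2\ge\frac{r(n-r)}{n-1}\ge1.\tag{4.3}$$

*The assumptions.* Trying $g=0$ and $g=f_v$ bounds the infima in Assumption 1 and in (2.7) by
$$b^2\min\{\mu,\lambda\lambda_n^{\beta-1}\}\le b^2\mu^{1-\beta}\big(\lambda\lambda_n^{\beta-1}\big)^\beta=b^2(\log n)^{\beta-1}\lambda^\beta.$$
The normalized Gram matrix of a sample has at most $n$ nonzero eigenvalues $a_i^2$, and $\mathbb E\sum_ia_i^2=\mu\kappa^2\le n\lambda_n$. By concavity, $\mathbb E\sum_ia_i^\zeta\le n\lambda_n^{\zeta/2}\le1/\log n$. Lemma 6 then gives
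$$\mathbb E\log\mathcal N(\mathcal B_1,\varepsilon,d_{2,\mathbf z})\le\frac{6^\zeta}{\zeta\log n}\,\varepsilon^{-\zeta}.$$
So all the conditions hold, with the prescribed constants, once $n$ is large. Our family consists of all these $\rho_v$.

Since $|Y|\le b$, projecting an estimator onto $[-b,b]$ increases neither error. By (2.3), it is then enough to treat the mean squared error.

*Part (a).* Suppose that an efficient estimator $\hat f$ has rate $O(m^{-a})$ with $a>(1+q\omega/2)^{-1}$. Choose $\epsilon\in(0,1/4)$ with $a(1/\omega+q/2-2\epsilon)>1/\omega$, and put $m=\lfloor n^{q/2-2\epsilon}/\mu\rfloor$. Then $m$ is polynomial in $n$, and $m^{-a}=o(\mu)$.

Given a noisy XOR equation $(T,\xi)$, add a uniform new index to $T$ to obtain $S$, and draw $Y$ from $p_\xi$. Conditionally on $S$, the set $T$ is a uniform $q$-subset of $S$. Hence $\xi$ has conditional mean $s_v(S)/2$.

We can therefore simulate $m$ samples from $\rho_v$, spending one equation on each sample with $X\ne0$. With probability $1-o(1)$, this uses at most half of the $\lfloor n^{q/2-\epsilon}\rfloor$ available equations. The finitely many real constants involved can be built into the circuit to polynomially many bits.

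Run the estimator on the simulated sample. Put $\hat s(S)=s_l$, where $u_l$ is the node nearest to $\hat f(x_S)$. Convert $n$ unused equations into pairs $(S_i,\xi_i)$ as above, and compute
$$\Xi=\frac1n\sum_{i=1}^n\xi_i\,\hat s(S_i).$$
If the signs are fair and independent, then $\Xi\to0$ in probability. If they are noisy parities, Markov's inequality gives
$$\operatorname{Prob}\{\hat s(S_i)\ne s_v(S_i)\}\le\frac{\mathbb E\|\hat f-f_v\|_\rho^2}{\mu\delta^2}=o(1).$$
In that case $\Xi-\frac12\mathbb E_S\,s_v(S)^2\to0$ in probability. By (4.3), $\frac12\mathbb E_S\,s_v(S)^2\ge1/(2r^2)$. Comparing $\Xi$ with $1/(4r^2)$ distinguishes the two cases, which contradicts the hypothesis.

*Part (b).* Choose $\epsilon\in(0,1)$ with $a(1/\omega+q-\epsilon)>1/\omega$, and put $m=\lfloor n^{q-\epsilon}/\mu\rfloor$. Again $m^{-a}=o(\mu)$.

Let $\rho_0$ be defined like $\rho_v$, but with a fair sign $\xi$. Since $\rho_v\ge\rho_0/2$, every query $\varphi$ satisfies $\operatorname{Var}_v\varphi\ge\frac12\operatorname{Var}_0\varphi$. Put
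$$\Delta(S)=\tfrac12\int\varphi(x_S,y)\,d(p_+-p_-)(y).$$
Conditioning on $(X,\xi)$ shows that $\mu\,\mathbb E_S\Delta(S)^2\le\operatorname{Var}_0\varphi$. Moreover,
$$P(v):=\mathbb E_{\rho_v}\varphi-\mathbb E_{\rho_0}\varphi=\frac\mu2\,\mathbb E_T\big[\chi_T(v)\,\mathbb E(\Delta(S)\mid T)\big].$$
This is a polynomial of degree $q$ in $v$. For uniform $v$, Parseval's identity gives
$$\|P\|_2^2\le\frac\mu4\binom nq^{-1}\operatorname{Var}_0\varphi=O(n^{-\epsilon})\,\frac{\operatorname{Var}_0\varphi}{2m}.$$
The hypercontractive inequality [19, Theorem 9.21] states that $\|P\|_{2l}\le(2l-1)^{q/2}\|P\|_2$. So for each fixed $l$, the number $\mathbb E_{\rho_0}\varphi$ is an admissible answer under $\rho_v$ for all but a fraction $O(n^{-\epsilon l})$ of the vectors $v$.

Fix the internal randomness of the estimator and answer every query from $\rho_0$. The output $\hat f$ does not depend on $v$. By a union bound with $l$ large, all the answers are admissible for a fraction $1-o(1)$ of the vectors $v$.

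Since $f_{-v}=-f_v$, at least one of $\|\hat f-f_v\|_\rho$ and $\|\hat f-f_{-v}\|_\rho$ is at least $\|f_v\|_\rho$. By (4.3), $\|f_v\|_\rho^2\ge\mu\delta^2$. The worst-case expected error is thus at least $(\frac12-o(1))\mu\delta^2$, which is not $O(m^{-a})$. $\square$

**Proof of Proposition 1.** It suffices in each case to carry out the proof of Theorem 4(a) for arbitrarily large odd $q$.

(a) Apply Lemma 5 on the interval of half-length $\max\{b,2\sqrt r\}$, taking $\delta$ so small that $\delta r<b$. The targets remain bounded by $b$, and Assumptions 1 and 2 hold as before. Project estimators onto the larger interval. The rest of the proof is unchanged.

(b) Let $\widehat W(\Omega)=\int W(u)\cos(\Omega u)\,du$. The function $W$ is nonzero and vanishes on a subinterval of $[-b,b]$, so it is not a trigonometric polynomial there. Hence $\widehat W(\Omega)\ne0$ for arbitrarily large $\Omega\in(\pi/b)\mathbb N$. Choose such an $\Omega$ with $\pi q/\Omega\le b-1$.

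Let $p_\pm$ have density $\big(1\pm\operatorname{sgn}\widehat W(\Omega)\cos\Omega y\big)/(2b)$ on $[-b,b]$. Define $\rho_v$ as before, now with $r=q$, $S=T$ and $s_v(T)=\chi_T(v)$. Extending the integral that defines $V_{x_T}$ to the whole line gives
$$V_{x_T}(u)\le\frac1{2b}\Big(\widehat W(0)+\tfrac12|\widehat W(\Omega)|\,\chi_T(v)\cos\Omega u\Big),$$
with equality for $|u|\le b-1$. So the linear function with values
$$f_v(x_T)=\frac\pi{2\Omega}\sum_{i\in T}(1-v_i)$$
is a target. It obeys the same norm bounds as before, so Assumptions 1 and 2 hold.

An expected error $o(\mu)$ forces $\mathbb E\big|\cos(\Omega\hat f(x_T))-\chi_T(v)\big|\to0$. The test above, with $\hat s(T)=\cos(\Omega\hat f(x_T))$, then contradicts the hypothesis. $\square$

## 5. Appendix

**Lemma 6.** *Let $a_i^2$ be the eigenvalues of the Gram matrix of a sample divided by the sample size. For all $\varepsilon,\zeta>0$,*
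$$\sum_i\log_+\frac{a_i}\varepsilon\le\log\mathcal N(\mathcal B_1,\varepsilon,d_{2,\mathbf z})\le\frac1\zeta\sum_i\Big(\frac{6a_i}\varepsilon\Big)^\zeta.$$
*Under Assumption 2, $\mathbb E\sum_i\log(1+a_i^2/\varepsilon^2)\le C\varepsilon^{-\zeta}$.*

*Proof.* In the empirical metric, $\mathcal B_1$ is an ellipsoid with semi-axes $a_i$. For the lower bound, project onto the axes with $a_i>\varepsilon$ and compare volumes.

For the upper bound, discard the axes with $a_i\le\varepsilon/2$. This moves each point by at most $\varepsilon/2$. The remaining ellipsoid contains a ball of radius $\varepsilon/2$. By volume comparison, it has an $\varepsilon/2$-net of size at most the product of $6a_i/\varepsilon$ over the remaining axes. Now use $\log s\le s^\zeta/\zeta$.

Finally, $\log(1+a)=\int_0^\infty\log_+(a/s)(1+s)^{-2}ds$ for $a\ge0$. Combining this with the lower bound,
$$\mathbb E\sum_i\log\Big(1+\frac{a_i^2}{\varepsilon^2}\Big)\le2c_\zeta\varepsilon^{-\zeta}\int_0^\infty\frac{s^{-\zeta/2}}{(1+s)^2}\,ds.$$
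The integral is finite because $\zeta<2$. $\square$

**The rate of the global maximizer.** Let $\hat g$ maximize $\hat V$ over $\{\|g\|_K\le R\}$, where $R^2=2c_\beta\lambda^{\beta-1}$. For $g$ as in (4.2), symmetrization and the contraction inequality give
$$\mathbb E[V(g)-V(\hat g)]\le\mathbb E\sup_{\|f\|_K\le R}\big(\hat V(f)-V(f)\big)\le\frac{2R}{\sigma\sqrt m}.$$
Taking $\lambda=m^{-1/(1+\beta)}$ yields $\mathbb E[V_*-V(\hat g)]=O(m^{-\beta/(1+\beta)})$.
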